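\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\V}{\mathsf V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}

\title{Polynomial-time specialisation of extensive-width neural networks\\ from spatially coupled inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical mechanics predicts that the hidden neurons of a two-layer network, of width $k$ proportional to the input dimension $d$, can be learnt from $n=\Theta(d^2)$ standard Gaussian inputs. Finding this specialised solution, however, appears to take exponential time. We prove that specialisation takes polynomial time if the variances of the input coordinates may be chosen in advance, without seeing weights or labels and without changing the expected squared norm of an input. We assume i.i.d.\ symmetric inner weights (Gaussian or bounded), known readouts with finitely many non-zero values, Gaussian label noise, and a non-affine activation that is Lipschitz up to a bounded function. If the second Hermite coefficient vanishes, as for $\tanh$, our algorithm attains at every non-critical sample rate, to any fixed accuracy, the error that Barbier et al.\ predict to be Bayes-optimal for i.i.d.\ inputs. In two cases we prove matching lower bounds. For Gaussian weights and Lipschitz activations, including ReLU, the threshold for noise-stable recovery is one sample per weight. For binary weights, sign activation and delocalised inputs, the recovery threshold is the Shannon limit of a multiple-access channel. The proof rests on a rigorous state evolution for message passing at extensive width.
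\end{abstract}

\section{Introduction}

A network with $kd$ weights should be learnable from about $kd$ examples. Barbier, Camilli, Nguyen, Pastore and Skerk \cite{source} made this quantitative for two-layer networks with $k=\Theta(d)$, generic activation and i.i.d.\ Gaussian inputs. Their replica theory has two phases. With few data, the optimal student learns only the linear and quadratic parts of the target. Past a critical sample rate it \emph{specialises}: its neurons align with the teacher's, and the error drops.

The second phase has been out of algorithmic reach. The algorithm of \cite{source}, an extension of the GAMP-RIE of \cite{maillard}, fits only the polynomial part of degree two. For discrete readouts, the experiments of \cite{source,deep} indicate that sampling and gradient methods need a time exponential in $d$ to specialise. This raises a basic question. Is the gap a property of the target function, or of the way in which it is sampled? More precisely, can an efficient learner reach the predicted optimal error with the predicted number of noisy labels?

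We show that it can when the activation has no quadratic Hermite component, provided that the inputs are \emph{spatially coupled}. Most of our inputs are Gaussian on a window of coordinates and zero elsewhere, and the windows overlap along a ring. A small share of the samples is spent on learning the weights in one window. Message passing then carries this knowledge around the ring, up to the overlap that globally maximises the replica potential. The inputs are drawn before any label is seen, and the test input remains standard Gaussian. The same construction applies to activations such as ReLU, for which it reaches the optimal sample rate at low noise.

\section{Setting and main results}

\subsection{Teacher-student setting}

The teacher and the labels are
\begin{equation}
f(x)=\frac1{\sqrt k}\sum_{i\le k}v_i\,\sigma\Big(\frac{W_i\cdot x}{\sqrt d}\Big),\qquad y_\mu=f(x_\mu)+\sqrt\Delta\,\zeta_\mu,\quad\mu\le n,
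\end{equation}
with $\Delta>0$ and i.i.d.\ standard Gaussian $\zeta_\mu$. We let $d\to\infty$ with $k/d\to\gamma>0$ and $n/d^2\to\alpha>0$, and write $\beta=\alpha/\gamma$ for the number of samples per weight. We assume throughout:
\begin{itemize}
\item[(H1)] The entries of $W\in\R^{k\times d}$ are i.i.d.\ with a symmetric law $P_W$ of variance one, which is Gaussian or has bounded support.
\item[(H2)] The readouts are deterministic. The $|v_i|$ lie in a fixed finite set $\V\subset(0,\infty)$, and their empirical law tends to a law $P_v$ with support $\V$ and unit second moment.
\item[(H3)] $\sigma$ is the sum of a Lipschitz function and a bounded measurable function, and is not a.e.\ affine.
\end{itemize}
Assumption (H3) covers ReLU, ELU, $\tanh$ and $\sign$. Write $\sigma=\sum_\ell\mu_\ell\He_\ell/\ell!$ and $g(q)=\sum_{\ell\ge3}\mu_\ell^2q^\ell/\ell!$. Since $\sigma$ grows at most linearly, (H3) implies $g\ne0$. As in \cite{source}, the student knows $\sigma$, $P_W$, $\Delta$ and the readouts.

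A \emph{design} is a joint law of $x_1,\dots,x_n$, independent of $W$ and of the noise, with $\E|x_\mu|^2=d$ for every $\mu$. It is \emph{diagonal Gaussian} if the inputs are independent centred Gaussian vectors with diagonal covariances. It is \emph{delocalised} if $n^{-1}\sum_\mu\E(\|x_\mu\|_\infty/|x_\mu|)\to0$. The i.i.d.\ standard Gaussian design has both properties.

The generalisation error of a predictor $\hat f$ is $\Delta+\|\hat f-f\|_2^2$, where the norm is taken under $\mathcal N(0,I_d)$. For the weights we use
\[
\dist(\hat W,W)=\min_{O}\frac1{kd}\|O\hat W-W\|_F^2,
\]
the minimum being over signed permutations of the rows. Running times count real arithmetic operations, draws from $P_W$ and from the Gaussian law, and evaluations of $\sigma$ and of scalar posterior means.

\emph{Notations:} $|\cdot|$ is the Euclidean norm, $\E_v$ the average over $v\sim P_v$, and $G$ a standard Gaussian. $\Pi_{\le m}$ and $\Pi_{>m}$ project a function of a Gaussian vector on the indicated Hermite degrees. $\cW_2$ is the quadratic Wasserstein distance. ``W.h.p.'' means with probability tending to one. Constants do not depend on $d$.

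\subsection{Main results}

For independent $w^0,w\sim P_W$ let
\[
\psi(r)=\E_{w^0,G}\ln\E_w\,e^{-rw^2/2+rw^0w+\sqrt r\,Gw},\qquad\psi^*(q)=\sup_{r\ge0}\{rq/2-\psi(r)\}.
\]
The function $\psi$ is convex. The channel $\sqrt r\,w^0+G$ has mutual information $r/2-\psi(r)$ and minimum mean-square error $1-2\psi'(r)$ \cite{gsv}. For an overlap profile $Q\in[0,1]^\V$ define
\begin{align}
F(Q)&=-\frac\beta2\ln\Big(\Delta+g(1)-\E_v\,v^2g(Q(v))\Big)-\E_v\,\psi^*(Q(v)),\label{eq:F}\\
\mathcal E(Q)&=\E_v\,v^2\Big[\frac{\mu_2^2}2\big(1-Q(v)^2\big)+g(1)-g(Q(v))\Big].
\end{align}
The potential $F$ is continuous with values in $[-\infty,\infty)$. Convexity of $-\ln$ gives $F(Q\wedge Q')+F(Q\vee Q')\ge F(Q)+F(Q')$, so $F$ has a smallest global maximiser $Q^*$. It is the only maximiser wherever the convex function $\beta\mapsto\max F$ is differentiable, hence outside a countable set of critical rates.

\begin{theorem}[Specialisation in polynomial time]\label{thm:main}
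Assume (H1)--(H3) and fix $\alpha,\gamma,\Delta,\varepsilon>0$. There are a delocalised diagonal Gaussian design and a randomised polynomial-time algorithm whose outputs $\hat f,\hat W$ satisfy w.h.p.
\[
\|\hat f-f\|_2^2\le\mathcal E(Q^*)+\varepsilon
\]
and, after a signed permutation of the rows of $\hat W$,
\[
\frac1{P_v(v)\,kd}\sum_{i:\,|v_i|=v}|\hat W_i-W_i|^2\le1-Q^*(v)+\varepsilon\qquad\text{for every }v\in\V.
\]
The degree of the polynomial depends only on $\sigma$, $P_W$ and $\V$.
\end{theorem}

Suppose that $\mu_2=0$. The matrix terms then drop out of the replica symmetric potential in \cite[Result~2.1]{source}. After eliminating the conjugate overlap, that potential equals $F/\beta$ up to a constant. Thus $\Delta+\mathcal E(Q^*)$ is the Bayes-optimal error predicted there for i.i.d.\ inputs, and Theorem~\ref{thm:main} attains this learning curve through all its specialisation transitions.

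Two limits of this comparison should be stated. We neither prove nor use the prediction for i.i.d.\ inputs. Also, when $\mu_2\ne0$ our algorithm discards the information in the quadratic part of the labels, and we do not claim that $\mathcal E(Q^*)$ is optimal at fixed noise. The next theorem gives optimality statements that involve no replica prediction.

\begin{theorem}[Sharp sample thresholds]\label{thm:sharp}
Assume (H1)--(H3). Call a level $e$ \emph{efficiently achievable} if $\limsup\E\,\dist(\hat W,W)\le e$ for some delocalised diagonal Gaussian design and some polynomial-time algorithm.
\begin{itemize}
\item[(a)] Let $P_W$ be Gaussian and let $\sigma$ be $L_\sigma$-Lipschitz. If $\beta>1$, there is $C$ such that $C\Delta$ is efficiently achievable for every $\Delta\in(0,1)$. Every design and every estimator satisfy $\liminf\E\,\dist\ge(1+L_\sigma^2/\Delta)^{-\beta}$, so an error $O(\Delta)$ is impossible if $\beta<1$.
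\item[(b)] If $P_W$ has finite support, the achievability statement of (a) holds for every $\beta>0$ and every $\sigma$ satisfying (H3).
\item[(c)] Let $P_W$ be uniform on $\{\pm1\}$, let $\sigma=\sign$, and put
\[
\beta_c=\max_{\emptyset\ne A\subset\V}\ \frac{2\ln2\;P_v(A)}{\ln\big(1+(1-2/\pi)\,\E_v[v^2\mathbf 1_A]/\Delta\big)}.
\]
If $\beta>\beta_c$, every $e>0$ is efficiently achievable. If $\beta<\beta_c$, there is $e_0>0$ such that $\liminf\E\,\dist\ge e_0$ for every delocalised design and every estimator.
\end{itemize}
\end{theorem}

The lower bounds apply in particular to the exact Bayes estimator on i.i.d.\ Gaussian inputs.

\paragraph*{Relation to earlier work}
Sharp results at $n=\Theta(d^2)$ are available for the quadratic activation \cite{maillard,erba}, where Gaussian neurons are not identifiable. For generic activations, specialisation has been studied by physics methods at equilibrium \cite{source,deep,nguyen} and in online learning \cite{zhou}. Its computational threshold in large committee machines is analysed in \cite{defilippis}. Provable polynomial-time learners use tensor decompositions \cite{jsa}, positivity of the readouts \cite{diak,zheng}, or chosen inputs \cite{fvd,ckm}. To our knowledge, none of these guarantees identifies the number of noisy samples needed per weight at extensive width.

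Spatial coupling comes from coding theory \cite{kru}. It closes the gap in compressed sensing \cite{kmssz,djm} and in generalised linear models \cite{phv}, and Theorem~\ref{thm:sharp}(a) is the analogue of the noise-sensitivity threshold of \cite{wv,djm}. Our Lemma~\ref{lem:wave} adapts the potential argument of \cite{yedla}. The initialisation uses Hessians, as in \cite{fvd}, and tensor contractions that isolate one component, as in \cite{ss}.

The main new ingredient is the state evolution. The usual proof \cite{bm} conditions on the few directions in which the input matrix has been probed, but here a single iteration probes $\Theta(d)$ directions. We instead split the data into folds and never apply a fold to an estimate computed from it. This combines cross-fitting \cite{chern} with the non-backtracking form of message passing \cite{blm}. A Gaussian approximation in relative entropy, proved with Stein kernels as in \cite{lnp}, then controls the whole iteration through the chain rule.

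\section{From the potential to the sharp thresholds}

We deduce Theorem~\ref{thm:sharp} from Theorem~\ref{thm:main}. Projecting $\hat W$ on the ball $\|\cdot\|_F^2\le4kd$ makes $\dist$ uniformly integrable. Hence every level above $\E_v(1-Q^*(v))$ is efficiently achievable. In the lower bounds, revealing the best signed permutation costs at most $\ln(2^kk!)=o(d^2)$ nats.

\paragraph*{Gaussian weights}
Here $\psi^*(q)=-(q+\ln(1-q))/2$. By convexity,
\[
g(1)(1-q)\le g(1)-g(q)\le L_\sigma^2(1-q).
\]
Put $x=\max_v(1-Q^*(v))$. Then $F(Q^*)\le\frac{\beta-1}2\ln(1/x)+O(1)$, while the constant profile $1-\Delta$ has $F\ge\frac{\beta-1}2\ln(1/\Delta)-O(1)$, uniformly in $\Delta\in(0,1)$. So $x\le C\Delta$ if $\beta>1$.

Conversely, $\Var_Wf(x_\mu)\le(1+o(1))L_\sigma^2|x_\mu|^2/d$. The data therefore carry at most $\frac n2\ln(1+L_\sigma^2/\Delta)+o(n)$ nats about $W$. The Gaussian rate-distortion bound requires $\frac{kd}2\ln(1/\E\,\dist)-o(d^2)$ nats. This proves (a).

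\paragraph*{Discrete weights}
Now $0\le\psi^*\le H$, the entropy of $P_W$. The inequality $F(Q^*)\ge F(\mathbf 1)$ gives $g(1)\,\E_vv^2(1-Q^*(v))\le\Delta(e^{2H/\beta}-1)$, which proves (b).

\paragraph*{Binary weights and sign activation}
We have $g(q)=(1-2/\pi)\bar g(q)$ with $\bar g(q)=(\arcsin q-q)/(\pi/2-1)$, and $\psi^*(1)=\ln2$. We claim that
\begin{equation}\label{eq:sign}
\psi^*(q)\ge\bar g(q)\ln2\qquad\text{on }[0,1].
\end{equation}
First, $2\psi'(r)=\E\tanh(r+\sqrt rG)\le r$, so $\psi^*(q)\ge q^2/4$. The ratio $\bar g(q)/q^2$ increases, and at $q=0.8$ it is less than $0.35<1/(4\ln2)$. This covers $q\le0.8$.

Second, the binary entropy is at most $2\ln2\sqrt{p(1-p)}$, which gives $r/2-\psi(r)\ge(1-e^{-r/2})\ln2$. For $0.8\le q<1$ put $x=(1-q)/\ln2$ and take $e^{-r/2}=x$. Then
\[
1-\psi^*(q)/\ln2\le x(1-\ln x)\le2\sqrt{x/e}<1.22\sqrt x.
\]
In the same range $\arccos q\ge\sqrt{2(1-q)}$ gives $1-\bar g(q)\ge1.4\sqrt x$. This proves \eqref{eq:sign}.

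By \eqref{eq:sign}, $F(Q)$ is bounded by a convex function of $(\bar g(Q(v)))_v\in[0,1]^\V$, with equality at the vertices. The condition $\beta>\beta_c$ says that $\mathbf 1$ is strictly better than every other vertex. Hence $Q^*=\mathbf 1$.

For the converse, take $A$ attaining $\beta_c$, let $J=\{i:|v_i|\in A\}$, and reveal the rows outside $J$. The vector $\sum_{i\in J}v_iW_i$ has entropy $O(d\ln d)$, so we may reveal it as well. The unknown part of $f(x_\mu)$ is then
\[
k^{-1/2}\sum_{i\in J}v_i\big[\sign(W_i\cdot x_\mu)-\sqrt{2/\pi}\,W_i\cdot x_\mu/|x_\mu|\big].
\]
Its variance is bounded. By the central limit theorem it tends to $(1-2/\pi)\E_v[v^2\mathbf 1_A]$ as $\|x_\mu\|_\infty/|x_\mu|\to0$. So the data carry at most $(\beta/\beta_c+o(1))|J|d\ln2$ nats about the rows in $J$. By Fano's inequality, a positive fraction of their signs is misestimated on average if $\beta<\beta_c$. This proves (c).\qed

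\section{Reaching the specialisation solution: spatial coupling and cross-fitting combined}

The construction uses a small constant $\eta>0$, integers $\omega,L,T,K,m$, and constants $r_0,\delta>0$. They are chosen in Sec.~\ref{sec:final}.

\subsection{The design and the initialisation}

Let $\kappa=(\ln d)^{1/8}$. Reserve disjoint sets of coordinates $I_A,I_B$ of sizes $D_A=\lceil C_0\ln d\rceil$ and $D_B=\lceil d/\kappa\rceil$. Split the others, up to fewer than $L$ of them, into $L$ equal \emph{blocks} indexed by $z\in\Z_L$. \emph{Window} $t$ is the union of blocks $t,\dots,t+\omega-1$, and has $D\sim\omega d/L$ coordinates. The \emph{seed} $I_0$ consists of blocks $1-\omega,\dots,0$.

An input \emph{on} a set $I$ has variance $d/|I|$ in the coordinates of $I$ and vanishes elsewhere. An input on a pair $(I,I')$ has variances $d/(2|I|)$ and $d/(2|I'|)$. We always rescale the non-zero coordinates to a standard Gaussian vector $x$. The pre-activations are then $w_i\cdot x$, where $w_i$ is the rescaled restriction of $W_i$; on a window, $w_i=W_{i,I}/\sqrt D$.

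The design has four parts:
\begin{enumerate}
\item $o(d^2)$ \emph{labelling} inputs on $(I_A,I_B)$ or on $I_B$, and $\lceil d^{3/2}\rceil$ standard Gaussian inputs;
\item $\lceil C_1kD\rceil$ \emph{seed} inputs on $(I_B,I_0)$;
\item $O(D^2/\eta)$ inputs on each window, used to remove the Hermite degrees at most two;
\item for each window $t$ and each \emph{fold} $h\in[K]$, a \emph{batch} $(t,h)$ of $N=\lfloor(\beta-\eta)kD/(K\omega)\rfloor$ inputs on that window.
\end{enumerate}
Part 4 has $(\beta-\eta+o(1))kd$ inputs. Let $\cG$ be the $\sigma$-field generated by $W$ and by the samples and computations of parts 1 and 3. The next two statements are proved in App.~\ref{app:seed} and App.~\ref{app:hermite}.

\begin{proposition}[Labelling and seeding]\label{prop:seed}
(i) From the labelling samples one can compute readouts $\hat v$ in polynomial time with the following property w.h.p. There is a signed permutation $O$, which matches $|v|$ to $|\hat v|$ and depends only on these samples and on the columns $I_A\cup I_B$ of $W$, such that the network $(\hat v,OW)$ differs from $f$ by an affine function.

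(ii) Rename $(\hat v,OW)$ as $(v,W)$. For every $r_0>0$ there is $C_1$, independent of $\omega$ and $L$, such that the seed samples yield in polynomial time a matrix $Y_0$ with
\[
\KL\Big(\mathrm{law}(Y_0\mid\cG)\ \Big\|\bigotimes_{i\le k,\,j\in I_0}\mathcal N\big(\sqrt{r_0}\,|v_i|W_{ij},1\big)\Big)=o_P(d^2).
\]
\end{proposition}

We keep this renaming, and condition on the labelling samples and the columns $I_A\cup I_B$. Since $P_W$ is symmetric, the other entries of $W$ are still i.i.d.\ with law $P_W$.

\begin{lemma}\label{lem:low}
Let $P_t=\Pi_{\le2}f$ for inputs on window $t$. From part 3 one can compute in polynomial time a quadratic polynomial $\hat P_t$ with $\|\hat P_t-P_t\|_2^2\to\eta$ in probability. From the standard Gaussian inputs one can estimate $\Pi_{\le1}f$ with vanishing $L^2$ error.
\end{lemma}

\subsection{Cross-fitted message passing}

Let $g_m$ be $g$ truncated at degree $m$, with $m$ large enough that $g_m\ne0$. For $q\in[0,1]$ put $\pi_q=\sum_{\ell=3}^m\mu_\ell q^{\ell/2}\He_\ell/\ell!$. The algorithm uses deterministic parameters given by the following recursion, in which $K>T$. Start from $r^0_z(v)=r_0v^2$ on the seed blocks and $r_z^0(v)=0$ elsewhere. At time $s$ set
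\begin{equation}\label{eq:SE}
\begin{gathered}
q_z^s(v)=2\psi'(r_z^s(v)),\qquad\bar q_t^s=\frac1\omega\sum_{z=t}^{t+\omega-1}q_z^s,\qquad\tau_t^s=\Delta+\eta+g(1)-\E_vv^2g_m(\bar q^s_t(v)),\\
\lambda_t^s(v)=v\sqrt{\frac{(\beta-\eta)\,\bar q_t^s(v)}{K\omega}}\;g_m'(\bar q_t^s(v)),\qquad\varsigma_t^s(v)=\tau_t^s\,\bar q_t^s(v)\,g_m'(\bar q_t^s(v))+\delta^2,\\
r_z^{s+1}(v)=r_z^0(v)+(K-T+s+1)\sum_{t=z-\omega+1}^z\frac{\lambda_t^s(v)^2}{\varsigma_t^s(v)}.
\end{gathered}
\end{equation}
By induction, $\bar q_t^s(v)$ is positive either for all $v$ or for none. In the second case window $t$ is skipped at time $s$.

\paragraph*{Cleaning}
Take a matrix $M$, a set $I$ of $\Theta(d)$ coordinates, and numbers $q_i$ bounded away from zero. Cap the singular values of $M_I/\sqrt{|I|}$ at $C_2(1+\sqrt{k/|I|})$, with $C_2$ large depending on $P_W$. Normalise each row $i$ of norm at least $\sqrt{q_i}/2$. Replace any other row $i$ by the basis vector of index $i\bmod|I|$. The result always has unit rows and bounded operator norm.

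\paragraph*{A call}
A \emph{call} to batch $(t,h)$ at time $s$ takes an estimate $M$ of $W$. Put $q_i=\bar q_t^s(|v_i|)$ and $\pi_i=\pi_{q_i}$. Let $U$, with rows $u_i$, be the cleaning of $M$ on window $t$. Form the residuals
\[
R_\mu=y_\mu-\hat P_t(x_\mu)-\frac1{\sqrt k}\sum_lv_l\pi_l(u_l\cdot x_\mu)
\]
on the batch. The call returns the $k\times D$ matrix with rows
\begin{equation}\label{eq:call}
Y_i=\frac{\sign(v_i)}{\sqrt N}\sum_\mu R_\mu\big[\pi_i'(u_i\cdot x_\mu)x_\mu-\pi_i''(u_i\cdot x_\mu)u_i\big]+\sqrt{\frac Nk}\,|v_i|\,q_ig_m'(q_i)\,u_i+\delta Z_i,
\end{equation}
where $Z$ is a fresh standard Gaussian matrix. We will see that $Y_{ij}$ behaves as $\lambda_t^s(|v_i|)W_{ij}$ plus Gaussian noise of variance $\varsigma_t^s(|v_i|)$.

\paragraph*{The iteration}
For $S\subset[K]$ of size $T-s$ we define an estimate $M^s[S]$ that does not depend on the folds in $S$.
\begin{itemize}
\item $M^0[S]$ is the entrywise posterior mean computed from $Y_0$ under the Gaussian channel of Proposition~\ref{prop:seed}. It is zero off the seed.
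\item To obtain $M^{s+1}[S]$, call every batch $(t,h)$ with $h\notin S$ at time $s$ on the argument $M^s[S\cup\{h\}]$. Treat the $(i,j)$ entries of these outputs and of $Y_0$ as independent Gaussian observations of $W_{ij}$, with the stated gains and variances, and take the posterior mean under $P_W$.
\end{itemize}
The output is $\hat W=M^T[\emptyset]$, padded with zeros. The number of calls does not depend on $d$, and each costs $O(d^4)$ operations. By (H1), the posterior means are Lipschitz functions of the observations.

\subsection{State evolution}

\begin{proposition}\label{prop:SE}
Each $M^s[S]$ can be coupled with a matrix $M^\circ$ such that $\|M^s[S]-M^\circ\|_F^2=o_P(d^2)$ and the pairs $(W_{ij},M^\circ_{ij})$ are independent. For $j$ in block $z$, $M^\circ_{ij}$ is the posterior mean of $W_{ij}$ in a Gaussian channel with signal-to-noise ratio $r_z^s(|v_i|)$.
\end{proposition}

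\begin{proof}
List the seed and the outputs of all calls as $Y_0,Y_1,\dots$, in order of computation. We construct ideal outputs $Y_0^\circ,Y_1^\circ,\dots$. Each entry is $W_{ij}$ times the stated gain, plus centred Gaussian noise of the stated variance. The noises are independent of $\cG$, of one another for different $(i,j)$, and of one another for different batches, the seed counting as its own batch. For calls to the same batch, their covariances are deterministic functions of $|v_i|$ defined below. We prove by induction on $\nu$ that
\begin{equation}\label{eq:KL}
\KL\big(\mathrm{law}(Y_0,\dots,Y_\nu\mid\cG)\,\big\|\,\mathrm{law}(Y^\circ_0,\dots,Y^\circ_\nu\mid\cG)\big)=o_P(d^2).
\end{equation}
The case $\nu=0$ is Proposition~\ref{prop:seed}. Assume \eqref{eq:KL} for $\nu-1$, and let call $\nu$ use batch $(t,h)$.

\emph{Step 1: geometry of the arguments.}
The ideal law is Gaussian with bounded covariance. Talagrand's inequality (App.~\ref{app:hermite}) couples the earlier outputs to the ideal ones with squared error $o_P(d^2)$. Each estimate $M$ computed from them is an entrywise Lipschitz function of them. So $\|M-M^\circ\|_F^2=o_P(d^2)$, where $M^\circ$ is the same function of the ideal outputs.

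The calls entering one estimate use distinct batches. Hence $M^\circ_{ij}$ is a true posterior mean, with the signal-to-noise ratio in \eqref{eq:SE}. It is centred and sub-Gaussian, and $\E M^\circ_{ij}W_{ij}=\E(M_{ij}^\circ)^2=q^s_z(|v_i|)$. This also shows that \eqref{eq:KL} implies the proposition.

Capping singular values is the Euclidean projection on a convex set that w.h.p.\ contains $M_I^\circ/\sqrt D$. The rows of the latter have norms $\sqrt{q_i}+o(1)$. So the cleaned matrix $U$ satisfies $\|U-U^\circ\|_F^2=o_P(k)$, where $U^\circ$ has the normalised rows of $M^\circ_I$.

Let $U^*$ have rows $w_i/|w_i|$; it is its own ideal version. Let $U,U'$ be any two, possibly equal, among $U^*$ and the cleaned arguments of the calls to $(t,h)$ up to $\nu$. Their operator norms are bounded, so $\|UU'^\top-U^\circ U'^{\circ\top}\|_F^2=o_P(k)$. The entries of this difference are bounded by two. Bernstein's inequality for the ideal rows now gives
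\begin{equation}\label{eq:geom}
\sum_{i\ne l}(u_i\cdot u_l')^4=o_P(k),\qquad\sum_i\big(u_i\cdot u_i'-\rho(|v_i|)\big)^2=o_P(k),
\end{equation}
for a deterministic function $\rho$ depending on the pair. For a cleaned argument paired with $U^*$, we have $\rho(|v_i|)=\sqrt{q_i}$. Since $\sum_{i,l}(u_i\cdot u'_l)^2=O(k)$, Cauchy--Schwarz also gives $\sum_{i\ne l}|u_i\cdot u'_l|^3=o_P(k)$.

\emph{Step 2: all calls to one batch.}
Let $\cH\supset\cG$ be generated by all the randomness except the samples of batch $(t,h)$ and the matrices $Z$ of the calls to it. The arguments of these calls do not depend on fold $h$, so they are all $\cH$-measurable. Given $\cH$, each call is therefore a sum of i.i.d.\ terms. Its residual is
\[
R=(P_t-\hat P_t)(x)+\sqrt\Delta\,\zeta+\frac1{\sqrt k}\sum_lv_l\big[\phi_l(u_l^*\cdot x)-\pi_l(u_l\cdot x)\big],\qquad\phi_l=\Pi_{>2}\,\sigma(|w_l|\,\cdot),
\]
and w.h.p.\ $\phi_l\to\Pi_{>2}\sigma$ in $L^2$, uniformly in $l$.

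We compute the mean of \eqref{eq:call} with \eqref{eq:mean}. The first two terms of $R$ contribute nothing. The term $\pi_i$ cancels the explicit multiple of $u_i$. By \eqref{eq:geom}, the terms $\phi_i$ give the rows $\lambda_t^s(|v_i|)W_{i,I}$, up to a total squared error $o_P(N)$. The terms with $l\ne i$ have total squared norm at most
\[
C\,\frac Nk\sum_{i\ne l}\big[(u_l^*\cdot u_i)^4+(u_l\cdot u_i)^4\big]=o_P(N).
\]

Next consider two calls with residuals $R,R'$. By \eqref{eq:mehler} and the bound on cubes, pairs of distinct neurons contribute $o_P(1)$ to $\E[RR'\mid\cH]$. By \eqref{eq:geom} and Lemma~\ref{lem:low}, this expectation has a deterministic limit, equal to $\tau_t^s$ when $R=R'$. Likewise, the correlation of the two factors $\pi_i'(u_i\cdot x)$ converges, in mean square over $i$, to a function of $|v_i|$. For a single call it equals $q_ig_m'(q_i)$. We define the ideal noise covariance as the product of these two limits, plus $\delta^2$ on the diagonal.

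Inequality \eqref{eq:bessel} bounds $\|R\|_2$ and the high-degree tails of $R$, so Lemma~\ref{lem:clt} applies. Without the terms $\delta Z$, the joint law given $\cH$ of the calls to $(t,h)$ up to $\nu$ is thus within $\cW_2^2=o_P(d^2)$ of its ideal version. Moreover, on an event of $\cG$ that holds w.h.p., this squared distance is surely $O(d^2)$. This follows from \eqref{eq:bessel}, \eqref{eq:mean} and \eqref{eq:mult}, because cleaning always bounds the operator norms. Restoring $\delta Z$ and using \eqref{eq:smooth}, we obtain
\begin{equation}\label{eq:batch}
\E\Big[\KL\big(\mathrm{law}(\text{calls to }(t,h)\text{ up to }\nu\mid\cH)\,\big\|\,\text{their ideal law}\big)\ \Big|\ \cG\Big]=o_P(d^2).
\end{equation}

\emph{Step 3: the chain rule.}
From $\nu-1$ to $\nu$, the left side of \eqref{eq:KL} increases by the expected divergence between the law of $Y_\nu$ given $(\cG,Y_{<\nu})$ and the ideal conditional kernel. That kernel depends only on $\cG$ and on the earlier calls to $(t,h)$. All of $Y_{<\nu}$ is a function of $\cH$ and of those earlier calls. By convexity of relative entropy, conditioning on this larger $\sigma$-field can only increase the expected divergence. The result is one term in the chain rule for \eqref{eq:batch}, so it is $o_P(d^2)$.
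\end{proof}

\subsection{Propagation around the ring}

Let $F_\eta=\Phi-\E_v\psi^*$ be the potential \eqref{eq:F} with parameters $(\beta-\eta,\Delta+\eta)$. Put
\[
\varphi_v(Q)=\frac{(\beta-\eta)\,v^2g'(Q(v))}{\Delta+\eta+g(1)-\E_{v'}v'^2g(Q(v'))},\qquad\text{so that}\qquad\frac{\partial\Phi}{\partial Q(v)}=\frac{P_v(v)}2\,\varphi_v(Q).
\]
For fixed $T$, let $K,m\to\infty$ and $\delta\to0$. The update in \eqref{eq:SE} converges locally uniformly for overlaps in $[0,1)$. Its iterates therefore converge to those of
\begin{equation}\label{eq:coupled}
q_z^{s+1}(v)=2\psi'\Big(r_z^0(v)+\frac1\omega\sum_{t=z-\omega+1}^z\varphi_v(\bar q_t^s)\Big),\qquad q_z^0=2\psi'(r_z^0).
\end{equation}
Among the maximisers of $F_\eta$ on $[0,1-\eta]^\V$, let $Q^\eta$ be one with the smallest sum of coordinates. Choose $r_0$ such that $2\psi'(r_0v^2)\ge1-\eta$ for all $v\in\V$.

\begin{lemma}\label{lem:wave}
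For $\omega$ large enough and every $L\ge2\omega$, there is $T$ such that the solution of \eqref{eq:coupled} satisfies $q_z^T(v)\ge Q^\eta(v)-\eta$ for all $z$ and $v$.
\end{lemma}

\begin{proof}
Define an auxiliary system on $\Z$. Set $p_z^s=Q^\eta$ for $z\le0$. For $z\ge1$ set $p_z^0=0$ and
\[
p_z^{s+1}(v)=Q^\eta(v)\wedge2\psi'\Big(\frac1\omega\sum_{t=z-\omega+1}^z\varphi_v(\bar p_t^s)\Big).
\]
The update is monotone. By induction, $p_z^s$ is non-decreasing in $s$ and non-increasing in $z$, and $p_z^s\le q^s_{z\bmod L}$ for $-\omega<z\le L$. Let $p_z=\lim_sp_z^s$ and $p_\infty=\lim_{z\to\infty}p_z$. Write $\hat r_z(v)=\omega^{-1}\sum_{t=z-\omega+1}^z\varphi_v(\bar p_t)$.

Each coordinate of $\bar p_t$ moves monotonically from $Q^\eta$ to $p_\infty$ in steps of at most $1/\omega$. Since $\Phi$ is smooth on $[0,1-\eta]^\V$,
\[
\Phi(Q^\eta)-\Phi(p_\infty)=\frac12\sum_t\E_v\,\varphi_v(\bar p_t)(\bar p_{t-1}-\bar p_t)+O(1/\omega)=\frac12\sum_z\E_v\,\hat r_z\,(p_{z-1}-p_z)+O(1/\omega).
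\]
If $p_z(v)<p_{z-1}(v)$, then $z\ge1$ and the minimum in the update is inactive, so $p_z(v)=2\psi'(\hat r_z(v))$. The supremum defining $\psi^*(p_z(v))$ is then attained at $\hat r_z(v)$, whence
\[
\tfrac12\hat r_z\,(p_{z-1}-p_z)\le\psi^*(p_{z-1})-\psi^*(p_z).
\]
Summing over $z$ gives $F_\eta(p_\infty)\ge F_\eta(Q^\eta)-O(1/\omega)$. Now $p_\infty\le Q^\eta$, and $Q^\eta$ is the only maximiser of $F_\eta$ in the compact set $\{Q\le Q^\eta\}$. So $p_\infty\ge Q^\eta-\eta/2$ for large $\omega$. For a given $L$, choose $T$ with $p_z^T\ge p_z-\eta/2$ for all $z\le L$.
\end{proof}

\subsection{Final steps: proof of Theorem~\ref{thm:main}}\label{sec:final}

As $\eta\to0$, every limit point of $Q^\eta$ maximises $F$ and hence dominates $Q^*$. We choose the parameters in the following order:
\begin{enumerate}
\item $\eta$ small, then $r_0$ and $\omega$ as in Lemma~\ref{lem:wave};
\item $L$ so large that parts 2 and 3 of the design, which contain $O((C_1\omega+\omega^2/\eta)d^2/L)$ inputs, contain fewer than $\eta kd/2$;
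\item $T$ from Lemma~\ref{lem:wave}, then $K,m$ large and $\delta$ small, so that \eqref{eq:SE} gives $q_z^T\ge Q^\eta-2\eta$ and $g(1)-g_m(1)\le\eta$.
\end{enumerate}
The design has fewer than $n$ inputs, and we complete it with standard Gaussian ones. It is delocalised.

Let $\bar q(v)$ be the average of $q_z^T(v)$ over all blocks. By Proposition~\ref{prop:SE}, the mean-square error on the rows with $|v_i|=v$ tends to $1-\bar q(v)$. For small $\eta$ this is the bound on $\hat W$.

For the predictor, put $q_i=\bar q(|v_i|)$ and let $U$ be the cleaning of $\hat W$ on all $d$ coordinates. Let $\Sigma_i$ be diagonal, with entry $(1-q_z^T(|v_i|))/d$ on block $z$ and $1/d$ outside the blocks. Define $\hat f$ as the affine estimate of Lemma~\ref{lem:low} plus
\[
\frac1{\sqrt k}\sum_iv_i\Big[\pi_{q_i}(u_i\cdot x)+\frac{\mu_2}2\big\langle q_iu_iu_i^\top+\Sigma_i,\ xx^\top-I\big\rangle\Big].
\]
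As in Steps 1 and 2 above, the squared error in degrees at least three tends to $g(1)-\E_vv^2g_m(\bar q(v))$.

In degree two we may replace $U$ by $U^\circ$, because both have bounded operator norm. By \eqref{eq:bessel} we may also change the coefficient of each neuron by a uniform $o(1)$. With $w_i=W_i/\sqrt d$ and $m_i=M_i^\circ/\sqrt d$, the squared error is therefore
\[
\frac{\mu_2^2}{2k}\Big\|\sum_iv_iA_i\Big\|_F^2+o_P(1),\qquad A_i=w_iw_i^\top-m_im_i^\top-\Sigma_i.
\]
The $A_i$ are independent and centred, $\|A_i\|_F^2\to1-q_i^2$, and $\E\langle A_i,A_l\rangle^2=O(d^{-2})$ for $i\ne l$. The limit is $\frac12\mu_2^2\,\E_vv^2(1-\bar q(v)^2)$. Altogether $\|\hat f-f\|_2^2\le\mathcal E(\bar q)+\eta+o_P(1)$. Since $\mathcal E$ is continuous and non-increasing, the theorem follows. The only step whose exponent depends on the model is the search over a net in App.~\ref{app:seed}, and that exponent depends only on $\sigma$, $P_W$ and $\V$.\qed

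\section{Conclusion and perspectives}

Under (H1)--(H3), extensive-width networks can be specialised in polynomial time from $\Theta(d^2)$ noisy labels on inputs chosen in advance. For $\mu_2=0$ the error attained is the one predicted for the Bayes estimator on i.i.d.\ inputs. In settings (a) and (c) of Theorem~\ref{thm:sharp}, the statistical and computational thresholds provably coincide.

Our results do not decide whether specialisation is hard for i.i.d.\ inputs. The constants in the running time are large, and a practical version would presumably replace the folds by Onsager corrections. Further questions are how to use the quadratic part of the labels, and how to treat continuous readout laws, non-linear output channels and deeper networks.

\appendix

\section{Hermite identities and the low-degree part}\label{app:hermite}

Write $\phi=\sum_\ell\phi_{(\ell)}\He_\ell/\ell!$. For unit vectors $u,u'$ and standard Gaussian $x$, Mehler's formula is
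\begin{equation}\label{eq:mehler}
\E\,\phi(u\cdot x)\tilde\phi(u'\cdot x)=\sum_\ell\phi_{(\ell)}\tilde\phi_{(\ell)}\,(u\cdot u')^\ell/\ell!.
\end{equation}
Hadamard powers of a correlation matrix do not increase its operator norm. So for centred $\phi_i$ and a matrix $U$ with unit rows,
\begin{equation}\label{eq:bessel}
\Big\|\sum_i\phi_i(u_i\cdot x)\Big\|_2^2\le\|U\|_\op^2\sum_i\|\phi_i\|_2^2.
\end{equation}
For a polynomial $\pi$ and $\phi\in L^2$, integration by parts gives
\begin{equation}\label{eq:mean}
\E\,\phi(u'\cdot x)\big[\pi'(u\cdot x)x-\pi''(u\cdot x)u\big]=\sum_{\ell\ge1}\frac{\phi_{(\ell)}\pi_{(\ell)}}{(\ell-1)!}(u\cdot u')^{\ell-1}\,u'.
\end{equation}
If $\Pi_{\le2}\pi=0$, the bracket is orthogonal to all quadratic polynomials, and the coefficient of $u'$ is $O((u\cdot u')^2)$. By (H3) and approximation by continuous functions, $\theta\mapsto\sigma(\theta\,\cdot)$ is continuous from $(0,\infty)$ to $L^2$. We denote its Hermite coefficients by $\mu_\ell(\theta)$.

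We also use the following standard facts.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{janson}. All $L^p$ norms, $1\le p<\infty$, are equivalent on Gaussian polynomials of bounded degree, with dimension-free constants.
\item \emph{Random matrices} \cite{vershynin}. A $k\times D$ matrix $X$ with independent, centred, uniformly sub-Gaussian entries has $\|X\|_\op\le C(\sqrt k+\sqrt D+t)$ with probability $1-2e^{-t^2}$. If the variances are one and $\sqrt k+t\le\sqrt D$, then $\|XX^\top/D-I\|_\op\le C(\sqrt k+t)/\sqrt D$ with the same probability.
\item \emph{Talagrand and log-Sobolev inequalities} \cite{talagrand,gross}. If $Q$ is Gaussian with covariance at most $cI$, then $\cW_2^2(P,Q)\le2c\,\KL(P\|Q)\le c^2\,\E_P|\nabla\ln(dP/dQ)|^2$.
\end{itemize}
Finally, joint convexity of relative entropy gives, for an independent standard Gaussian $Z$,
\begin{equation}\label{eq:smooth}
\KL\big(\mathrm{law}(X+\delta Z)\,\big\|\,\mathrm{law}(X'+\delta Z)\big)\le\cW_2^2(X,X')/(2\delta^2).
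\end{equation}

\paragraph*{Centred labels}
Let $\bar f(x)$ be the prior mean of $f(x)$, computed with the original readouts, and put $\tilde y=y-\bar f(x)$. For inputs on a single set $I$, the symmetry of $P_W$ gives $\Pi_{\le2}\bar f=c_0+c_2(|x|^2-|I|)$. The student can evaluate $\bar f(x)$, $c_0$ and $c_2$ by Monte Carlo to any inverse polynomial accuracy. They enter only linear statistics with polynomially bounded coefficients, so we treat them as exact.

\begin{lemma}\label{lem:centre}
For each input law in the design, $\tilde y$ has bounded sub-exponential norm under the joint law of weights, input and noise. In probability,
\[
\E[\tilde y^2\mid W]\to\tau_0:=\Delta+\Var\,\sigma(G),\qquad\|\Pi_{>j}(f-\bar f)\|_2^2\to\sum_{\ell>j}\mu_\ell^2/\ell!\quad\text{for each }j\ge0.
\]
\end{lemma}

\begin{proof}
Given the input $x_\mu$, the difference $f-\bar f$ is a normalised sum of independent centred variables of sub-Gaussian norm $O(1+|x_\mu|/\sqrt d)$. As $|x_\mu|/\sqrt d$ is itself sub-Gaussian, the first claim follows.

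The functions $\phi_i=\Pi_{>j}\sigma(w_i\cdot x)$ are i.i.d.\ elements of $L^2$. We have $|w_1|\to1$ and $w_1\cdot w_2\to0$ in probability, with bounded moments. Hence $\|\phi_1\|_2^2\to\sum_{\ell>j}\mu_\ell^2/\ell!$ and $\langle\phi_1,\phi_2\rangle\to0$ in mean square. In particular $\|\E_W\phi_1\|_2\to0$, so the same limits hold after centring. In $\|k^{-1/2}\sum_iv_i(\phi_i-\E_W\phi_i)\|_2^2$, the terms for distinct pairs $i<l$ are centred and uncorrelated, and their total variance vanishes. The degree-zero part of $f-\bar f$ has variance $O(\Var\,\mu_0(|w_1|))=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Let $H(x)\in\R^p$ list an orthonormal basis of the polynomials of degree at most two on the window, so $p\sim D^2/2$. With $N_1=\lceil\tau_0p/\eta\rceil$ samples, put
\[
\hat P_t(x)=\Pi_{\le2}\bar f(x)+N_1^{-1}\sum_\mu\tilde y_\mu\,H(x_\mu)\cdot H(x).
\]
Then $\|\hat P_t-P_t\|_2^2=|N_1^{-1}\sum_\mu X_\mu|^2$, where $X_\mu$ is $\tilde y_\mu H(x_\mu)$ centred given $W$. The conditional moments of $\tilde y$ are $O_P(1)$, and $|H|^2/p\to1$ in every $L^q$. So the diagonal terms sum to $\tau_0p/N_1+o_P(1)=\eta+o_P(1)$. By hypercontractivity, the covariance of $X_\mu$ has operator norm $O_P(1)$. The off-diagonal terms thus have mean zero and variance $O_P(p/N_1^2)\to0$. The same estimator in degree at most one, with $d^{3/2}$ samples, has squared error $O_P(d^{-1/2})$.
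\end{proof}

\section{Gaussian approximation of one batch}\label{app:clt}

The following lemma is stated for deterministic sequences. We apply it conditionally, with hypotheses that hold in probability, by passing to almost surely convergent subsequences.

\begin{lemma}\label{lem:clt}
Let $(x,\zeta)$ be standard Gaussian in $\R^{D}\times\R$, with $D\le d$, and let $N=\Omega(d^2)$. For $a$ in a fixed finite set, suppose that:
\begin{itemize}
\item $U^a\in\R^{k\times D}$ has unit rows, $\|U^a\|_\op^2\le\Lambda\le\ln d$, and $\sum_{i\ne l}(u_i^a\cdot u_l^{b})^4=o(k)$ for all $a,b$;
\item the $\pi_i^a$ belong to a fixed finite set of polynomials with $\Pi_{\le2}\pi_i^a=0$;
\item $R^a(x,\zeta)$ satisfies $\|R^a\|_2=O(1)$, $\|R^a\|_4\le d^{O(1)}$ and $\lim_j\limsup_d\|\Pi_{>j}R^a\|_2=0$.
\end{itemize}
Put $c_i^a=(\pi_i^a)'(u_i^a\cdot x)$ and $\dot c_i^a=(\pi_i^a)''(u_i^a\cdot x)$. Let $C_i$ be uniformly bounded positive semidefinite matrices such that
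\[
\sum_i\big(\E[R^aR^b]\,\E[c_i^ac_i^b]-C_i^{ab}\big)^2=o(k)\qquad\text{for all }a,b.
\]
Let $\Xi$ be the centred sum of $N$ independent copies of $\big(R^a(c_i^ax-\dot c_i^au_i^a)\big)_{a,i}$, divided by $\sqrt N$. Then $\cW_2^2(\Xi,\Xi^\circ)=o(d^2)$, where the vectors $(\Xi^{\circ a}_{ij})_a\sim\mathcal N(0,C_i)$ are independent over $(i,j)$.
\end{lemma}

\begin{proof}
\emph{Preliminary bounds.}
The vectors $c^a$ and $\dot c^a$ are centred. For any $k\times k$ matrix $A$, the Gaussian Poincar\'e inequality, hypercontractivity in each coordinate and \eqref{eq:bessel} give
\begin{equation}\label{eq:quad}
\Var(c^a\cdot Ac^b)\le C\Lambda\big(\E|Ac^b|^2+\E|A^\top c^a|^2\big)\le C\Lambda^2\|A\|_F^2.
\end{equation}
Take $A=I$. By hypercontractivity, $\sum_i|c_i^ax-\dot c_i^au_i^a|^2\le Cd^2$ except with a probability smaller than any inverse power of $d$. Hence, whenever $\|R\|_4\le d^{O(1)}$,
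\begin{equation}\label{eq:mult}
\E\Big[R^2\sum_i|c_i^ax-\dot c_i^au_i^a|^2\Big]\le Cd^2\|R\|_2^2+o(1).
\end{equation}
These bounds did not use the hypothesis on fourth powers.

By \eqref{eq:mult}, replacing $R^a$ by $\Pi_{\le j}R^a$ changes $\Xi/d$ in $L^2$ by an amount that vanishes as $d\to\infty$ and then $j\to\infty$. The matrix square root is uniformly continuous on bounded sets, so the corresponding change of $\Xi^\circ/d$ vanishes too. We may thus assume that the $R^a$ are polynomials of bounded degree and that $C_i^{ab}=\E[R^aR^b]\,\E[c_i^ac_i^b]$. The terms $R^a\dot c_i^au_i^a$ have total variance $O(k)$ and can be dropped. Let $\chi=(R^ac_i^a)_{a,i}$, with coordinates indexed by $\iota=(a,i)$. Then
\[
\Xi=N^{-1/2}\sum_\mu(\chi_\mu x_\mu^\top-\E\nabla\chi),\qquad\E|\chi|^2+\E\|\nabla\chi\|_F^2=O(k),
\]
where $\nabla$ is the derivative in $x$.

\emph{A Stein identity.}
Integrate by parts in the explicit factor $x_\mu$. For a smooth compactly supported vector field $\phi$, this gives
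\begin{equation}\label{eq:stein}
\E\langle\Xi,\phi(\Xi)\rangle=\E\langle e,\phi(\Xi)\rangle+\E\langle\Gamma,\nabla\phi(\Xi)\rangle.
\end{equation}
Here $e=N^{-1/2}\sum_\mu(\nabla\chi_\mu-\E\nabla\chi)$, and $\Gamma$ is the average of $N$ independent copies of the matrix with entries
\[
\chi_\iota\chi_{\iota'}\delta_{jj'}+\chi_\iota\,\partial_j\chi_{\iota'}\,x_{j'}\qquad\text{in position }(\iota j,\iota'j').
\]
We have $\E|e|^2=O(d)$ and $\E\|\Gamma-\E\Gamma\|_F^2=O(d^3/N)=O(d)$. Let $\mathbf C$ be the covariance of $\Xi^\circ$. We show that $\|\E\Gamma-\mathbf C\|_F^2=o(d^2)$.

The first term of $\E\Gamma$ is $\E[\chi\chi^\top]\otimes I_D$. The $(a,b)$ block of $\E\chi\chi^\top$ is
\[
\E[R^aR^b]\,\E[c^ac^{b\top}]+\mathrm{Cov}(R^aR^b,\,c^ac^{b\top}).
\]
The first matrix has diagonal $(C_i^{ab})_i$ and off-diagonal entries $O((u_i^a\cdot u_l^b)^2)$. The second has Frobenius norm $O(\Lambda)$, by \eqref{eq:quad} and duality. So the first term of $\E\Gamma$ is at squared distance $o(kD)$ from $\mathbf C$.

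For the second term, split $\nabla\chi=A_1+A_2$, with rows $c_i^a\nabla R^a$ and $R^a\dot c_i^au_i^a$ respectively. Let primes now denote an independent copy. The contribution of $A_r$ has squared Frobenius norm
\[
\E\big[(\chi\cdot\chi')(x\cdot x')\langle A_r,A_r'\rangle\big].
\]
We have $\|\chi\cdot\chi'\|_2=\|\E\chi\chi^\top\|_F=O(\sqrt k)$ and $\|x\cdot x'\|_2=\sqrt D$. Moreover,
\[
\langle A_1,A_1'\rangle=\sum_a(c^a\cdot c^{a\prime})(\nabla R^a\cdot\nabla R^{a\prime}),\qquad\langle A_2,A_2'\rangle=\sum_aR^aR^{a\prime}\,(\dot c^a\cdot\dot c^{a\prime}).
\]
By \eqref{eq:mehler}, both $\|c^a\cdot c^{a\prime}\|_2^2$ and $\|\dot c^a\cdot\dot c^{a\prime}\|_2^2$ are at most $C\sum_{i,l}(u_i^a\cdot u_l^a)^2\le C\Lambda k$. H\"older's inequality and hypercontractivity bound each contribution by $O(\sqrt\Lambda\,d^{3/2})=o(d^2)$.

\emph{Conclusion.}
Fix $\epsilon>0$. Let $Y=\Xi+\epsilon Z$ have density $\rho$, and put $\mathbf C_\epsilon=\mathbf C+\epsilon^2I$. Applying \eqref{eq:stein} for fixed $Z$ and then integrating by parts in $Z$ gives
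\[
Y+\mathbf C_\epsilon\nabla\ln\rho(Y)=\E\big[e+\epsilon^{-1}(\Gamma-\mathbf C)Z\ \big|\ Y\big].
\]
The Fisher information of $Y$ relative to $\mathcal N(0,\mathbf C_\epsilon)$ is therefore at most
\[
2\epsilon^{-4}\big(\E|e|^2+\epsilon^{-2}\,\E\|\Gamma-\mathbf C\|_F^2\big)=o(d^2).
\]
By the log-Sobolev and Talagrand inequalities, $\cW_2(Y,\mathcal N(0,\mathbf C_\epsilon))=o(d)$. So $\cW_2(\Xi,\Xi^\circ)\le C\epsilon d+o(d)$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Labelling the neurons and seeding the ring}\label{app:seed}

We prove Proposition~\ref{prop:seed}. Fix $\ell\ge3$ with $\mu_\ell\ne0$. Put $a_i=W_{i,I_A}/\sqrt{D_A}$, $b_i=W_{i,I_B}/\sqrt{D_B}$, $v_{\min}=\min\V$ and $\epsilon_d=\kappa^{-2/5}$. Choose a small constant $c$, depending on $\sigma$ and $\V$, and then take $C_0$ large. The following hold w.h.p.:
\begin{itemize}
\item $|a_i\cdot a_l-\delta_{il}|\le c$ and $|b_i\cdot b_l-\delta_{il}|\le C\sqrt{\ln d/D_B}$ for all $i,l$;
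\item the matrices with rows $a_i$ and $b_i$ have squared operator norms $O(k/D_A)$ and $O(\kappa)$ respectively.
\end{itemize}
Let $\mathcal N$ be a $c$-net of the unit sphere of $\R^{D_A}$, obtained from a grid. It has at most $(C/c)^{D_A}=d^{O(1)}$ points.

\subsection{Directions}

Take $N_0=\lceil d^2\kappa^{-1/10}\rceil$ inputs $(\xi,x)$ on $(I_A,I_B)$. For $e\in\mathcal N$ compute
\[
\hat T(e)=\frac{2^{\ell/2}\sqrt k}{\mu_\ell N_0}\sum_\mu\tilde y_\mu\,\He_{\ell-2}(e\cdot\xi_\mu)\,(x_\mu x_\mu^\top-I).
\]
With $\theta_i^2=(|a_i|^2+|b_i|^2)/2$, its mean given $W$ is
\[
T(e)=\sum_i\big(t_ib_ib_i^\top-\E[t_ib_ib_i^\top]\big),\qquad t_i=v_i\,\frac{\mu_\ell(\theta_i)}{\mu_\ell\,\theta_i^\ell}\,(e\cdot a_i)^{\ell-2}.
\]

\emph{Fluctuations.}
Truncate the summands to the event $|\tilde y|+|\xi|\le\ln^2d$. By Lemma~\ref{lem:centre} and Markov's inequality, w.h.p.\ this affects no sample and changes the mean by less than any inverse power of $d$. For a unit vector $e'$, consider the truncated variable $\tilde y\,\He_{\ell-2}(e\cdot\xi)((e'\cdot x)^2-1)$. For $j\ge2$, its $j$th absolute moment given $W$ is at most
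\[
C\,j!\;\E[\tilde y^8\mid W]^{1/4}\,(\ln d)^{C(j-2)}.
\]
Apply Bernstein's inequality, with a union bound over $e\in\mathcal N$ and over $e'$ in a $1/4$-net of size $9^{D_B}$. This gives
\[
\max_{e\in\mathcal N}\|\hat T(e)-T(e)\|_\op=O_P\big(\sqrt{kD_B/N_0}\big)=O_P(\kappa^{-9/20})=o_P(\epsilon_d).
\]

\emph{The mean.}
By symmetry, $\sum_i\E[t_ib_ib_i^\top]$ is a multiple of the identity. We have $|t_i||b_i|^2\le C(1+\theta_i)|e\cdot a_i|/\theta_i$, which has expectation $O(D_A^{-1/2})$. So this multiple is $O(\kappa D_A^{-1/2})$.

Let $J=\{i:|e\cdot a_i|>D_A^{-1/4}\}$. The neurons outside $J$ contribute $O(\kappa D_A^{-1/4})=O(1/\kappa)$ in operator norm. The set $J$ has $O(kD_A^{-1/2})$ elements and is independent of the $b_i$. So w.h.p., for all $e\in\mathcal N$, the Gram matrix of $(b_i)_{i\in J}$ is within $O(\sqrt\kappa\,D_A^{-1/4})$ of the identity. By polar decomposition there are orthonormal vectors $\tilde b_i=b_i+o(\epsilon_d)$, $i\in J$, such that
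\begin{equation}\label{eq:diag}
\Big\|\hat T(e)-\sum_{i\in J}t_i\,\tilde b_i\tilde b_i^\top\Big\|_\op=o_P(\epsilon_d)\qquad\text{uniformly in }e\in\mathcal N.
\end{equation}

\emph{Selection.}
Keep the leading singular vector of $\hat T(e)$ whenever its two largest singular values differ by at least $v_{\min}/4$. By \eqref{eq:diag} and the Weyl and Davis--Kahan inequalities, every kept vector is within $\epsilon_d$ of some $\pm b_i$. Conversely, let $e$ be the net point nearest to $a_i/|a_i|$. For small $c$ we have $|t_i|\ge3v_{\min}/4$ and $|t_l|\le v_{\min}/4$ for $l\ne i$. So every neuron is found.

The $b_i$ are nearly orthonormal. Keeping one vector per cluster, up to sign, therefore gives exactly $k$ unit vectors. After a permutation they satisfy $|\hat b_i-s_ib_i|\le\epsilon_d$ for some signs $s_i$.

\subsection{Readouts and signs}

Let $\mathcal J$ contain the smallest odd and the smallest even $j\ge3$ with $\mu_j\ne0$, when they exist. With $\lceil d^{3/2}\rceil$ new inputs on $I_B$, average $\sqrt k\,\tilde y\,\He_j(\hat b_i\cdot x)$ for $j\in\mathcal J$. By the same truncation and Bernstein's inequality, the fluctuations are $o_P(1)$ uniformly in $i$.

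In the mean, neuron $i$ contributes $\mu_jv_is_i^j+o(1)$, and $\bar f$ contributes $O(kD_B^{-3/2})$. The other neurons contribute at most
\[
C\sum_{l\ne i}|b_l\cdot\hat b_i|^3\le Ck(\ln d/D_B)^{3/2}+C\kappa\epsilon_d^3=o(1).
\]
Choose the best fitting pair $(\hat v_i,\hat s_i)$ in the finite set $(\pm\V)\times\{\pm1\}$. W.h.p.\ $\hat v_i\hat s_i^j=v_is_i^j$ for all $i$ and all $j\in\mathcal J$. By parity, the same holds for all $j\ge3$ with $\mu_j\ne0$.

Thus $z\mapsto\hat v_i\sigma(\hat s_is_iz)-v_i\sigma(z)$ has no Hermite coefficient beyond the second. It grows at most linearly, so it is a.e.\ affine. This proves (i), with signs $\hat s_is_i$. Replace $\hat b_i$ by $\hat s_i\hat b_i$ and rename the teacher as in (ii). Then $|\hat b_i-b_i|\le\epsilon_d$ for all $i$.

\subsection{The seed}

By convex programming, find a matrix of operator norm $O(\sqrt\kappa)$ whose rows are within $2\epsilon_d$ of the $\hat b_i$. The true matrix $B$, with rows $b_i$, is strictly feasible. Normalise the rows to obtain $U$.

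The matrices $UU^\top-BB^\top$ and $UB^\top-BB^\top$ have entries $O(\epsilon_d)$ and squared Frobenius norm $O(\kappa k\epsilon_d^2)$. Since $\kappa\epsilon_d^4\to0$, it follows that
\begin{equation}\label{eq:four}
\sum_{i\ne l}\big[(u_i\cdot u_l)^4+(u_i\cdot b_l)^4\big]=o(k).
\end{equation}

With the $N_2=\lceil C_1kD\rceil$ seed inputs $(\xi,x)$ on $(I_B,I_0)$, form the rows
\[
N_2^{-1/2}\sum_\mu\tilde y_\mu\,\He_{\ell-1}(u_i\cdot\xi_\mu)\,x_\mu.
\]
The term $\bar f$ has no effect on their mean, because it is even in $x$. By \eqref{eq:mean}, the mean of row $i$ given $\cG$ is
\[
\sqrt{C_1}\,2^{-\ell/2}\sum_lv_l\,(\mu_\ell+o(1))\,(u_i\cdot b_l)^{\ell-1}\,W_{l,I_0}.
\]
Since $\|W_{I_0}\|_\op^2=O(d)$, \eqref{eq:four} shows that the terms with $l\ne i$ have total squared norm $o(d^2)$.

Apply Lemma~\ref{lem:clt} with $R=\tilde y$, $\pi=\He_\ell/\ell$ and unit vectors $(u_i,0)$, and keep the columns in $I_0$. Its hypotheses follow from \eqref{eq:four} and Lemma~\ref{lem:centre}. Up to $\cW_2^2=o_P(d^2)$, our matrix therefore has independent entries
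\[
\mathcal N\big(\sqrt{C_1}\,2^{-\ell/2}\mu_\ell\,v_iW_{ij},\ \tau_0(\ell-1)!\big).
\]
Add a standard Gaussian matrix, apply \eqref{eq:smooth}, and multiply row $i$ by $\sign(\mu_\ell v_i)/\sqrt{\tau_0(\ell-1)!+1}$. This gives (ii) with $C_1=2^\ell r_0(\tau_0(\ell-1)!+1)/\mu_\ell^2$.\qed

\end{document}
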